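# Recognizing Kusuoka Representations on Finite Spaces with Two Probability Values

Claude

*Autonomous unpublished manuscript*

Abstract: On a finite probability space with equally likely atoms, every law invariant coherent risk measure has a Kusuoka representation. Noyan and Rudolf asked for a method that decides whether such a representation exists on other spaces with atoms. We study finite spaces whose atoms have two probabilities, in a fixed ratio $a:b$ with $a<b$ coprime integers. For polyhedral risk measures, given by listing generators of the risk envelope up to symmetry, we determine the complexity of the question for every such ratio. It is solvable in polynomial time if $a\le 2$. It is coNP-complete if $a\ge3$, even when law invariance is guaranteed. The same threshold appears without complexity assumptions. If $a\le2$, it suffices to test a law invariant coherent risk measure against mean-preserving spreads that change at most $a$ of the more likely atoms. If $a\ge3$, there are arbitrarily large spaces on which the tests must be allowed to change all of these atoms at once.

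*Keywords*: Kusuoka representation; coherent risk measures; law invariance; majorization; computational complexity

---

**1. Introduction** A Kusuoka representation expresses a risk measure as the worst case over a family of mixtures of conditional value-at-risk (CVaR). Every law invariant coherent risk measure on the bounded variables of a standard atomless space has one (Kusuoka, 2001; Jouini et al., 2006). The same holds on finite spaces with equal probabilities (Noyan and Rudolf, 2015, Theorem 3.3). It fails already for two atoms of different probabilities (Pflug and Römisch, 2007). Unequal probabilities also obstruct the recent optimal transport representation of Bonalli et al. (2025).

On general spaces, the representable risk measures are those that extend coherently and law invariantly to an atomless space (Noyan and Rudolf, 2015; see also Pichler and Shapiro, 2012). Under the Fatou property, they are also those consistent with second-order stochastic dominance (Leitner, 2005). Neither description gives an efficient test, and Noyan and Rudolf (2015, Section 6) leave open the problem of finding a method to recognize representability. We know of no earlier complexity result for this problem.

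We show that the problem becomes intractable as soon as a second probability value is allowed, except at special ratios. Suppose that each atom is *light* or *heavy*, with probabilities in a fixed ratio $a:b$, where $a<b$ are coprime integers. The table summarizes Theorems 3.1, 4.1 and 5.1. Its middle column concerns arbitrary law invariant coherent risk measures, tested against mean-preserving spreads. Its last column concerns polyhedral ones whose generating densities are listed up to symmetry.

| Ratio | Heavy atoms that a test must be allowed to change, in the worst case | Recognition problem |
|---|---|---|
| $a=1$ | one | polynomial |
| $a=2$ | two | polynomial |
| $a\ge3$ | all | coNP-complete |

Thus the ratios $1:2$ and $2:3$ are tractable, while $3:4$ is not, unless P = NP. The difficulty does not come from law invariance. All our hard instances are law invariant, and that property can be checked in polynomial time for every fixed ratio.

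Our tools come from weighted majorization (Veinott, 1971) and submodular polyhedra (Edmonds, 1970). The closest results we know appear in quantum thermodynamics. Lostaglio et al. (2018) show that operations on two atoms at a time do not generate weighted majorization. Mazurek and Horodecki (2018) exhibit, for suitable weights, a transition that needs all atoms at once. Our examples are of this kind, but they must also respect law invariance, and we determine exactly which rational ratios permit them. The last step of our reduction encodes satisfiability by covering the vertices of a cube with a convex hull, in the spirit of the containment problems of Freund and Orlin (1985).

Section 2 collects the standard facts we need. Section 3 defines the tests and treats $a\le2$. Section 4 constructs risk measures that pass all local tests without being representable, and Section 5 turns this construction into a hardness proof. Section 6 lists some remaining questions.

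**2. Notation and basic concepts** Let $\Omega$ consist of $n$ atoms with positive integer weights $w_\omega$ of sum $N$, and give $\omega$ probability $w_\omega/N$. The space has *type $(a,b)$* if all weights lie in $\{a,b\}$, where $a<b$ are coprime. We write $\langle X,Z\rangle=N\,\mathbb E(XZ)$, and $X\sim Z$ for equality in distribution. The group $\Gamma$ of weight-preserving permutations acts on random variables.

As in Noyan and Rudolf (2015), larger outcomes are preferred. A *coherent risk measure* is then a mapping
$$\rho(V)=\min_{Q\in\mathcal Q}\mathbb E(QV),$$
where the *risk envelope* $\mathcal Q$ is a nonempty compact convex set of densities, uniquely determined by $\rho$ (Artzner et al., 1999). It is *law invariant* if $V\sim V'$ implies $\rho(V)=\rho(V')$. For $\alpha\in(0,1]$, the envelope of $\mathrm{CVaR}_\alpha$ consists of the densities bounded by $1/\alpha$. On our spaces $\mathrm{CVaR}_0=\mathrm{CVaR}_{1/N}$. We call $\rho$ *representable* if
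$$\rho(V)=\inf_{\mu\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_\alpha(V)\,\mu(\mathrm d\alpha)\quad\text{for all }V$$
for some family $\mathcal M$ of probability measures.

We use the following geometric language.

- An *ordering* $o$ of the atoms places them side by side on $[0,N]$, with $\omega$ occupying a *tile* of length $w_\omega$. The endpoints of the tiles are *nodes*, and the set of nodes is the *tiling* of $o$. Orderings with the same tiling differ by an element of $\Gamma$. Tiles of length $a$ are *short*, and tiles of length $b$ are *long*.
- $P_oX$ is the continuous function that vanishes at $0$ and has slope $X(\omega)$ on the tile of $\omega$. Conversely, $\Delta_og$ is the random variable whose value at $\omega$ is the slope of the chord of $g$ over that tile. If $g(0)=0$, then $P_o\Delta_og$ is the piecewise linear interpolant of $g$ on the tiling.
- An ordering, or its tiling, *sorts* $X$ if $X$ is non-increasing along it. For such an ordering we put $L_X=P_oX$. This function depends only on the distribution of $X$, and
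$$L_X(t)=\max\{\langle X,U\rangle:\ 0\le U\le1,\ \langle U,1\rangle=t\}.\tag{1}$$
- A *curve* is a continuous concave function $g$ on $[0,N]$ with $g(0)=0$. Its *kink* at a point is the drop in slope there. We set $B(g)=\{X:\ L_X\le g,\ L_X(N)=g(N)\}$.

The set $B(g)$ is the base polytope of the submodular function $A\mapsto g(\sum_{\omega\in A}w_\omega)$. By the greedy theorem of Edmonds (1970), it is the convex hull of the variables $\Delta_og$. Moreover, if $o$ sorts $Z$, with nodes $0=t_0<\dots<t_n=N$ and values $z_1\ge\dots\ge z_n$, then
$$R_g(Z):=\max_{X\in B(g)}\langle X,Z\rangle=\langle\Delta_og,Z\rangle=g(N)z_n+\sum_{i=1}^{n-1}g(t_i)(z_i-z_{i+1}).\tag{2}$$
Hence $R_g$ is law invariant and linear in $g$. For fixed $g(N)$, the value $R_g(Z)$ is non-decreasing in the values of $g$ on a tiling that sorts $Z$.

A *Markov operator* is a linear map $T$ on random variables that preserves non-negativity, constants and expectations. Its adjoint $T^*$ is also Markov. Comparing support functions gives
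$$\rho(TV)\ge\rho(V)\ \text{ for all }V\quad\Longleftrightarrow\quad T^*\mathcal Q\subset\mathcal Q.\tag{3}$$
The operators $T_{o,o'}=\Delta_{o'}P_o$ are Markov, and $T_{o,o'}^*=T_{o',o}$. The next lemma is essentially the finite case of the characterization of Leitner (2005).

Lemma 2.1

*(i) For every $X$ we have $B(L_X)=\{TX:\ T\text{ Markov}\}$. In particular, each set $B(g)$ is invariant under Markov operators.*

*(ii) A coherent risk measure is representable if and only if its envelope is invariant under all Markov operators. Invariance under the operators $T_{o,o'}$ is sufficient.*

Proof. Since $T^*$ preserves the feasible set in (1), we have $TX\in B(L_X)$. If $o$ sorts $X$, then $T_{o,o'}X=\Delta_{o'}L_X$, and the convex hull of these variables is $B(L_X)$. This proves (i).

The envelope of $\mathrm{CVaR}_\alpha$ is $B(g_\alpha)$, where $g_\alpha(t)=\min\{t/\alpha,N\}$. By (2), mixing CVaR measures corresponds to mixing these curves. The envelope of a representable measure is therefore a closed convex hull of sets $B(g)$, and it is invariant by (i).

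Conversely, invariance under all $T_{o,o'}$ gives $\mathcal Q=\bigcup_{Q\in\mathcal Q}B(L_Q)$. Each $L_Q$ is a non-decreasing piecewise linear curve with $L_Q(N)=N$, so it is a convex combination of curves $g_\alpha$. This yields a representation. □

**3. Local tests for representability** We first specify how a risk measure is given. Every law invariant coherent risk measure with a polyhedral envelope can be written as
$$\rho(V)=\min_{1\le j\le m}\ \min_{\gamma\in\Gamma}\ \mathbb E\big((\gamma Q_j)V\big).\tag{4}$$
The *recognition problem* takes the weights and rational densities $Q_1,\dots,Q_m$ as input, and asks whether (4) is representable.

Membership in the envelope of (4) is a linear feasibility problem of polynomial size. Indeed, by Birkhoff's theorem, $Y\in\mathcal Q$ if and only if $Y=\sum_jA_jQ_j$, where the matrix $A_j\ge0$ links only atoms of equal weight, all its row and column sums equal some $\lambda_j$, and $\sum_j\lambda_j=1$.

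By Lemma 2.1, the measure (4) fails to be representable exactly when $\Delta_oL_{Q_j}\notin\mathcal Q$ for some $j$ and $o$. The recognition problem therefore belongs to coNP, for arbitrary weights. From now on the space has type $(a,b)$ and has $h$ heavy atoms.

Definition 3.1 *A Markov operator is* $k$-local *if there is a set of at most $k$ heavy atoms such that the operator leaves the values on all other heavy atoms unchanged. A coherent risk measure is* $k$-consistent *if $\rho(TV)\ge\rho(V)$ for all $V$ and all $k$-local $T$.*

Because it preserves expectations, such an operator is the direct sum of the identity on the unchanged heavy atoms and a Markov operator on the rest. Its adjoint is thus also $k$-local. By (3), $k$-consistency means that the envelope is invariant under $k$-local operators. In probabilistic terms, a mean-preserving spread that changes at most $k$ heavy atoms never increases $\rho$.

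To obtain finitely many tests, let $\Omega'$ consist of all light atoms and $\min\{k,h\}$ heavy ones. A *$k$-move* of $X$ is a variable obtained by replacing the restriction $X'$ of $X$ to such a set $\Omega'$ with $\Delta_{o'}L_{X'}$, for an ordering $o'$ of $\Omega'$. Up to $\Gamma$, there are at most $n^{2k}$ such moves. Applying Lemma 2.1(i) to $\Omega'$, and noting that conjugation by $\Gamma$ preserves locality, we obtain the following fact.

(M) A $\Gamma$-invariant convex set contains all $k$-local images of the orbit $\Gamma X$ if and only if it contains all $k$-moves of $X$.

**3.1 Integer and half-integer ratios** When $a\le2$, a short tile has at most one integer in its interior. This allows us to factor the operators $T_{o,o'}$.

Lemma 3.1 *If $a\le2$, then every $T_{o,o'}$ is a product of $a$-local operators and an element of $\Gamma$.*

Proof. Let $\sigma$ and $\tau$ be the tilings of $o$ and $o'$. We use induction on the number of long tiles of $\sigma$ that are not tiles of $\tau$. If there are none, then $\sigma=\tau$ and $T_{o,o'}\in\Gamma$.

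Otherwise, cut $[0,N]$ into segments at the common nodes, and consider only the segments on which the tilings differ. These contain no common tile. The total numbers of long tiles agree, so on some such segment $J$ the tiling $\sigma$ has $c$ long tiles and $\tau$ has $c'\ge c$. Denote their left endpoints by $s_1<\dots<s_c$ and $t_1<\dots<t_{c'}$.

A collection of non-overlapping long intervals in $J$ can be completed by short tiles exactly when the $i$th interval starts at a point congruent to $\min J+(i-1)b$ modulo $a$, and their number is congruent to $c$ modulo $a$. We define a new tiling $\pi$ by changing the long tiles of $\sigma$ as follows.

- If $s_i>t_i$ for some $i\le c$, take the smallest such $i$ and move that tile to $t_i$. There is no overlap, since $i=1$ or $s_{i-1}+b\le t_{i-1}+b\le t_i$.
- Otherwise, if $s_i<t_i$ for some $i\le c$, take the largest such $i$ and move that tile to $t_i$. There is no overlap, since $i=c$ or $s_{i+1}=t_{i+1}\ge t_i+b$.
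- Otherwise $c=0$, and $c'$ is a positive multiple of $a$. On some other segment, $\sigma$ has at least $a$ more long tiles than $\tau$. Delete the last $a$ long tiles of $\sigma$ there, and insert in $J$ the first $a$ long tiles that $\tau$ has in $J$.

The number of long tiles is unchanged, and hence so is the number of short ones.

No tile of $\pi$ has both a node of $\sigma$ and a node of $\tau$ in its interior. For a long tile, this holds because it belongs to $\sigma$ or to $\tau$. For a short tile, it holds because the tile has at most one interior integer and $\pi\supset\sigma\cap\tau$. Therefore interpolating $P_oX$ on $\pi$ does not change its values on $\tau$. For any ordering $o''$ with tiling $\pi$, this says that
$$T_{o,o'}=T_{o'',o'}\,T_{o,o''}.$$
Choose $o''$ to agree with $o$ on the tiles common to $\sigma$ and $\pi$. Then $T_{o,o''}$ is $a$-local, and the induction hypothesis applies to $T_{o'',o'}$. □

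Theorem 3.1 *Consider spaces of type $(a,b)$ with $a\le2$.*

*(i) A law invariant coherent risk measure is representable if and only if it is $a$-consistent.*

*(ii) The recognition problem can be decided by at most $mn^{2a}$ linear feasibility problems of polynomial size.*

Proof. Part (i) follows from Lemmas 2.1 and 3.1. The argument needs only $\Gamma$-invariance, so it applies to every measure of the form (4). By (M), it remains to test whether the $a$-moves of $Q_1,\dots,Q_m$, taken up to $\Gamma$, lie in the envelope. □

Remark 3.1 *For every fixed type, law invariance of (4) can be checked in polynomial time.* Choose a group of $a$ heavy atoms and a group of $b$ light atoms. Let $A$ be the self-adjoint Markov operator that assigns to each group the average over the other and fixes the remaining values. Law invariance implies $\rho(AV)\ge\rho(V)$, because $A$ is an average of elements of $\Gamma$ followed by an exchange that preserves the distribution.

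Conversely, if $V\sim V'$, then at each value their numbers of heavy and light atoms differ by a multiple of $(a,-b)$. Up to $\Gamma$, each variable is therefore obtained from the other by such operators, so these inequalities imply law invariance. By (3), it suffices to test $AQ_j\in\mathcal Q$ for each $j$ and at most $n^{a+b}$ operators $A$.

**4. Risk measures that pass all local tests** We now look for pairs of tilings that cannot be connected through an intermediate tiling as in Lemma 3.1.

Let $\sigma$ be a tiling, and let $\Theta\subset\{0,\dots,N\}$ contain $0$ and $N$. Write $\mathcal T$ for the set of tilings that contain $\Theta$. An interval in $[0,N]$ of length $a$ or $b$ with integer endpoints is *bad* if its interior meets both $\sigma$ and $\Theta$.

Definition 4.1 *The pair $(\sigma,\Theta)$ is* rigid *if $h\ge1$, $\mathcal T\ne\emptyset$, and the following conditions hold.*

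- *(R1) Every tiling outside $\{\sigma\}\cup\mathcal T$ has a bad tile.*
- *(R2) The interior of every long tile of $\sigma$ meets $\Theta$.*
- *(R3) If $Z\sim Z'$ and all tilings that sort $Z$ or $Z'$ lie in $\{\sigma\}\cup\mathcal T$, then $Z'\in\Gamma Z$.*

Given a rigid pair, fix a curve $g^*$ with $g^*(N)=0$ that is affine on the tiles of $\sigma$ and has a positive kink at each inner node. Let $X^*=\Delta_og^*$ for an ordering with tiling $\sigma$. The values of $X^*$ are distinct, and $L_{X^*}=g^*$.

A function is *tight* if it equals $g^*$ on $\Theta$. It is *low* if it is not tight and is smaller than $g^*$ at the first point of $\Theta$ where they differ. A finite family $\mathcal G$ of curves vanishing at $N$ is *admissible* if each member is tight or low, and each tiling $\pi$ with a bad tile has some $g\in\mathcal G$ with $g\ge g^*$ on $\pi$. For such a family put
$$\mathcal X=\operatorname{conv}\Big(\Gamma X^*\cup\bigcup_{g\in\mathcal G}B(g)\Big).\tag{5}$$
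For small $\eta>0$, the set $1+\eta\mathcal X$ consists of densities. Let $\rho_{\mathcal G}$ be the risk measure with this envelope. A Markov operator preserves the envelope exactly when it preserves $\mathcal X$.

Proposition 4.1 *For a rigid pair and an admissible family $\mathcal G$, the measure $\rho_{\mathcal G}$ is law invariant. It is representable if and only if, for every $\tau\in\mathcal T$, some convex combination of tight members of $\mathcal G$ is at least $g^*$ on $\tau$.*

Proof. Let $R$ be the support function of $\mathcal X$, so that $\rho_{\mathcal G}(V)=\mathbb E(V)-\eta R(-V)/N$. Take $Z\sim Z'$.

Suppose first that one of them is sorted by a tiling with a bad tile. Admissibility and (2) give $R_{g^*}\le\max_{g\in\mathcal G}R_g$ at that variable, and hence at both. Since $\Gamma X^*\subset B(g^*)$, we get $R(Z)=\max_gR_g(Z)=R(Z')$. In the remaining case, (R1) and (R3) give $Z'\in\Gamma Z$, and again $R(Z)=R(Z')$. This proves law invariance.

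If the stated condition holds, then $R(Z)\ge R_{g^*}(Z)$ for every $Z$. When $\sigma$ sorts $Z$, this follows from $\Gamma X^*\subset\mathcal X$. When a tiling in $\mathcal T$ sorts $Z$, it follows from the condition. Otherwise it follows from (R1) and admissibility. Thus $B(g^*)\subset\mathcal X$, so $\mathcal X$ is a convex hull of sets $B(g)$, and Lemma 2.1 gives representability.

Conversely, suppose that $\rho_{\mathcal G}$ is representable, and let $o$ have tiling $\tau\in\mathcal T$. By Lemma 2.1 we can write $\Delta_og^*=\sum_l\lambda_lY_l$ as a convex combination with positive weights, where each $Y_l$ lies in $\Gamma X^*$ or in some $B(g_l)$ with $g_l\in\mathcal G$. Then $\sum_l\lambda_lP_oY_l=g^*$ on $\tau$.

If $Y_l\in\Gamma X^*$, then $P_oY_l\le g^*$ on $\tau$. The inequality is strict at every $t\in\tau\setminus\sigma$, because the maximizer in (1) is then unique and is not an indicator. By (R2), $P_oY_l$ is low. If $Y_l\in B(g_l)$, then $P_oY_l\le g_l$ on $\tau$, so either $P_oY_l$ is low, or both $P_oY_l$ and $g_l$ are tight.

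A convex combination of tight and low functions is low whenever a low function has positive weight. Hence only tight curves $g_l$ occur, and $\sum_l\lambda_lg_l\ge g^*$ on $\tau$. □

Proposition 4.2 *A space with a rigid pair carries a law invariant coherent risk measure that is $(h-1)$-consistent but not representable.*

Proof. Let $Y$ range over all variables $\Delta_og^*$ and all $(h-1)$-moves of $X^*$. Each satisfies $L_Y\le g^*$, so $L_Y$ is tight or low. Let $\mathcal G$ consist of the low ones. If $\pi$ has a bad tile, the interpolant of $g^*$ on $\pi$ is strictly below $g^*$ inside that tile, so it belongs to $\mathcal G$. The family is therefore admissible. By Proposition 4.1, $\rho_{\mathcal G}$ is law invariant and not representable.

By (M) and Lemma 2.1(i), it remains to show that every $(h-1)$-move $Y$ of $X^*$ lies in $\mathcal X$. This is clear if $L_Y$ is low. Suppose that $L_Y$ is tight, and take an ordering that sorts $Y$, with tiling $\pi$. Since $L_Y$ lies below the interpolant of $g^*$ on $\pi$, this tiling has no bad tile.

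On some heavy atom $\omega$ we have $Y(\omega)=X^*(\omega)$. This value is the slope of $g^*$ on a long tile $S$ of $\sigma$. Let $\ell$ be the line extending $g^*|_S$. Then $L_Y\le g^*\le\ell$, with equality at a point of $S$ by (R2). The concave function $L_Y-\ell$ is constant on the tile of $\omega$ in $\pi$, so it takes its maximum value $0$ there. Thus $g^*=\ell$ on that tile, which must be $S$. By (R2) we have $\pi\notin\mathcal T$, and (R1) gives $\pi=\sigma$.

On each long tile of $\sigma$, the affine functions $L_Y\le g^*$ agree at an interior point, so they coincide. After applying an element of $\Gamma$, the variable $Y$ therefore equals $X^*$ on the heavy atoms and is majorized by $X^*$ on each maximal run of light atoms. By Rado's theorem, a vector majorized by another is a convex combination of its permutations (see Marshall et al., 2011). Hence $Y\in\operatorname{conv}\Gamma X^*$. □

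**4.1 Construction of rigid pairs** For $a=2$ there is a rigid pair with two heavy atoms.

Example 4.1 *Let $a=2$. Let $\tau$ have tile lengths $b,2,b$ followed by $b+1$ short tiles, and let $\sigma$ be its mirror image. Then $(\sigma,\tau)$ is rigid.*

Proof. Here $\mathcal T=\{\tau\}$, $N=4b+4$ and $\sigma\cap\tau=\{0,2b+2,N\}$. A long tile that is not bad belongs to $\sigma$ or $\tau$, so it starts at $0$, $b+2$, $2b+2$ or $3b+4$. In any tiling the first long tile starts at an even point and the second at an odd point. The only choice besides $\sigma$ and $\tau$ uses $0$ and $3b+4$, and it contains the bad tile $[2b+1,2b+3]$. This proves (R1), and (R2) holds because $b\ge3$.

Condition (R3) is clear if the same tiling sorts $Z$ and $Z'$. Otherwise, say $\sigma$ sorts $Z$ and $\tau$ sorts $Z'$. Then $L_Z=L_{Z'}$ has kinks only in $\sigma\cap\tau$. Swapping the first two tiles of $\tau$ gives a third tiling that sorts $Z'$, contrary to the hypothesis. □

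For $a\ge3$, neither $1$ nor $2$ is a multiple of $a$. We use this to build two tilings, one of which stays one or two long tiles ahead of the other, so that they share no inner node.

Fix $r\ge1$, put $M=3ab$, and take $r+1$ heavy and $3b(2r+1)$ light atoms. Thus $N=(r+1)b+(2r+1)M$. Define $D_0=[0,b]$ and $S_{r+1}=[N-b,N]$, and for $k=1,\dots,r$ let
$$D_k=[d_k,\,d_k+a+b],\quad d_k=kb+(2k-1)M,$$
$$S_k=[s_k,\,s_k+b],\quad s_k=(k-1)b+2kM.$$
These intervals, called *gates*, occur in the order $D_0,D_1,S_1,D_2,S_2,\dots,D_r,S_r,S_{r+1}$. The *corridors* between consecutive gates have lengths between $6b$ and $M+b$.

Let $\sigma$ be the tiling with long tiles $S_1,\dots,S_{r+1}$. Put $m_{k,0}=d_k+a$ and $m_{k,1}=d_k+b$. For $x\in\{0,1\}^r$, let $\tau(x)$ be the tiling that has the long tile $D_0$, splits each $D_k$ with $k\ge1$ into two tiles at $m_{k,x_k}$, and has short tiles elsewhere. These tilings exist because $a$ divides $M$. Finally, let $\Theta=\bigcap_x\tau(x)$.

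Lemma 4.1 *For $a\ge3$, this pair $(\sigma,\Theta)$ is rigid, and $\mathcal T=\{\tau(x):x\in\{0,1\}^r\}$. Moreover, if $u$ is a node of a tiling $\pi$ with no bad tile in $[0,u]$, then $\pi$ agrees with $\sigma$ or with some $\tau(x)$ on $[0,u-2M]$.*

Proof. A long tile that is not bad lies between consecutive points of $\sigma$ or of $\Theta$, and hence in a gate. Each gate has room for only one long tile.

Let $j_\sigma$ and $j_\tau$ count the long tiles of $\sigma$ and $\tau(x)$ before a given corridor. Then $j_\tau-j_\sigma\in\{1,2\}$. Within the corridor, $\sigma$ and $\Theta$ are the residue classes of $j_\sigma b$ and $j_\tau b$ modulo $a$. If the corridor lies in $[0,u]$, it contains a tile of $\pi$, which must be short. The interior of that tile contains every residue except that of its endpoints. Since the tile is not bad and $\gcd(a,b)=1$, the number $j$ of long tiles of $\pi$ before the corridor satisfies
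$$j\equiv j_\sigma\quad\text{or}\quad j\equiv j_\tau\pmod a.\tag{6}$$

We show by induction that $\pi$ agrees with $\sigma$ or with some $\tau(x)$ up to the end of every corridor in $[0,u]$. For the first corridor, the two cases are that $D_0$ is not, or is, a tile of $\pi$.

At the next gate, exactly one of the counts $j_\sigma,j_\tau$ increases. Call its old value $c$, and call the other count $c'$. Since $a\ge3$, we have $c\not\equiv c'$. After the gate, (6) permits only the residues $c+1$ and $c'$, and neither $c$ nor $c'+1$ is among them. So if $\pi$ was following the tiling with count $c'$, it places no long tile in the gate. If it was following the tiling with count $c$, it must place one, starting at a point congruent to $cb$. This leaves one position in a gate $S_k$, and the two prescribed positions in a gate $D_k$. The induction is complete.

Every point of $[0,N]$ is at most $2M$ beyond $0$ or beyond the end of a corridor, which proves the last assertion. If $u=N$, the total number of long tiles also determines the last gate, so $\pi=\sigma$ or $\pi=\tau(x)$. Condition (R2) holds because $\Theta$ has spacing $a<b$ across each $S_k$. Tilings in $\mathcal T$ have no bad tile, so (R1) and the description of $\mathcal T$ follow.

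For (R3), let $\pi,\pi'\in\{\sigma\}\cup\mathcal T$ sort $Z$ and $Z'$, where $Z\sim Z'$. Every point where $L_Z=L_{Z'}$ has a positive kink is a common node. The numbers of long tiles of $\pi$ and $\pi'$ before such a node are congruent modulo $a$ and differ by at most $2$, so they are equal. Corresponding level sets of $Z$ and $Z'$ thus have the same numbers of heavy and of light atoms. □

Theorem 4.1

*(i) For every type $(a,b)$ with $a\le2$, some space of that type carries a law invariant coherent risk measure that is $(a-1)$-consistent but not representable.*

*(ii) For every type $(a,b)$ with $a\ge3$ and every $h\ge2$, the space with $h$ heavy and $3b(2h-1)$ light atoms carries a law invariant coherent risk measure that is $(h-1)$-consistent but not representable.*

Proof. For $a=1$, use the example of Pflug and Römisch (2007): take one atom of each weight, and let $\rho(V)$ be the value on the heavy atom. This measure is law invariant and $0$-consistent. It can exceed $\mathbb E(V)$, which no representable measure does. The other cases follow from Proposition 4.2, Example 4.1 and Lemma 4.1. □

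**5. Hardness of recognition** Fix a type with $a\ge3$. All implied constants in this section depend only on $a$ and $b$.

Consider a 3-SAT formula in $r\ge4$ variables, with three distinct variables in each clause. We write $(k,i)$ for the literal "$x_k=i$", and use the rigid pair of Lemma 4.1. We first encode the formula in an admissible family, and then show that (5) has a short description of the form (4).

Let $g^*$ have kink $1$ at the nodes of $\sigma$ inside $D_1,\dots,D_r$, and kink $K$ at its other inner nodes. The integer $K$ is chosen below. Let $f$ interpolate $g^*$ on $\Theta$, and let $\beta_k$ equal $g^*-f$ on $D_k$ and $0$ elsewhere. The nodes of $\sigma$ in $D_k$ are the integers congruent to $d_k-b$ modulo $a$. Hence the $\beta_k$ are translates of one function that depends only on $a$ and $b$. Put $e_i=\beta_k(m_{k,i})>0$.

The polygonal function on $D_k$ with values $0,e_0,e_1,0$ at $d_k,m_{k,0},m_{k,1},d_k+a+b$ has two positive kinks, because $g^*$ is not affine on any subinterval of $D_k$ of length $b$. We can therefore fix a rational $\theta\in(0,1/4)$, depending only on $a$ and $b$, for which the following perturbations are concave on $D_k$. The polygonal function $\beta_{k,i}$ has the same four breakpoints, vanishes outside the interior of $D_k$, and satisfies
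$$\beta_{k,i}(m_{k,i})=(1-3\theta)e_i,\qquad\beta_{k,i}(m_{k,1-i})=\frac{e_{1-i}}{1-\theta}.$$
With $\delta=3\theta/(r-3)$, let $\mathcal C$ consist of one function for each variable $k$ and one for each clause $C$:
$$f_k=f+\frac{r}{1+\delta}\,\beta_k,\qquad f_C=f+\frac r3\sum_{(k,i)\in C}\beta_{k,i}.$$

A second family $\mathcal H$ serves only to shorten the description. A *window* is an interval $J$ of length at most $4M$ whose endpoints lie in $\Theta\setminus(D_1\cup\dots\cup D_r)$. For each window and each $k\in\{1,\dots,r\}$, let $f_{J,k}$ equal $g^*$ on $J$ and $f+r\beta_k$ elsewhere. These functions form $\mathcal H$. Put $\mathcal B=\mathcal C\cup\mathcal H\cup\{g^*\}$.

Lemma 5.1 *For a suitable $K=O(r)$, every member of $\mathcal B$ is a tight curve that is not affine on any bad interval.*

Proof. Tightness is immediate, as is the whole claim for $g^*$. Every other member is obtained from the interpolant $f_E$ of $g^*$ on $E=\Theta$ or on $E=\Theta\cup(J\cap\mathbb Z)$ by adding bumps on gates $D_k$ that are disjoint from $J$. Each bump is concave on its gate and has slopes $O(r)$, independently of $K$.

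Write $\kappa_s$ for the kink of $g^*$ at $s$, and $\varphi_t$ for the hat function on the grid $E$ with peak $1$ at $t$. Interpolating each function $(\cdot-s)_+$ shows that the kink of $f_E$ at an inner point $t\in E$ is
$$\sum_s\kappa_s\varphi_t(s).\tag{7}$$
On either side of a gate carrying a bump, the adjacent gap of $E$ has length $a$ and has a node of $\sigma$ with kink $K$ in its interior. By (7), $f_E$ has kinks of at least $K/a$ at both ends of the gate. For a sufficiently large $K=O(r)$, adding the bumps preserves concavity and leaves all positive kinks of $f_E$ positive.

The interior of a bad interval contains a node $s\in\sigma$ and a point of $E$. Let $t$ be the first point of $E$ met when moving from $s$ towards that point, allowing $t=s$. Then $\varphi_t(s)>0$, so there is a positive kink at $t$. □

For $\psi\in\mathcal B$ and a bad interval $[u,v]$, define the *cut* $\psi^{u,v}$ as follows. It equals $\psi$ on $[0,u]$. On $[u,N-1]$ it follows the line through $(u,\psi(u))$ and $(v,\psi(v))$. On $[N-1,N]$ it is affine, with value $0$ at $N$.

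That line is at least $\psi$ on $[v,N]$, so the cut is a curve, and it is at least $\psi$ at every integer outside $(u,v)$. By Lemma 5.1 it is strictly smaller than $\psi$ at the integers in $(u,v)$. Hence it is low.

Let $\mathcal G$ consist of $\mathcal C$ and all cuts of members of $\mathcal B$. This family has polynomial size, and its tight members are exactly those of $\mathcal C$. It is admissible, because $(g^*)^{u,v}\ge g^*$ on every tiling that has the tile $[u,v]$.

Lemma 5.2 *The measure $\rho_{\mathcal G}$ is representable if and only if the formula is unsatisfiable.*

Proof. Fix $x\in\{0,1\}^r$. For a tight curve $g$, put $y_k(g)=(g-f)(m_{k,x_k})/e_{x_k}$. Then $g\ge g^*$ on $\tau(x)$ exactly when $y_k(g)\ge1$ for all $k$.

If $x$ satisfies the formula, then
$$\sum_ky_k(f_l)=\frac r{1+\delta}<r,\qquad\sum_ky_k(f_C)\le\frac r3\Big(1-3\theta+\frac2{1-\theta}\Big)<r$$
for all $l$ and $C$. So no convex combination of $\mathcal C$ is at least $g^*$ on $\tau(x)$.

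If $x$ violates a clause $C$, give weight $3(1-\theta)/r$ to $f_C$, and weight $(1+\delta)/r$ to each $f_k$ whose variable does not occur in $C$. The weights sum to $1$, and the combination has $y_k=1$ for all $k$. The claim now follows from Proposition 4.1. □

A single set $B(g)$ may have exponentially many vertices even up to symmetry. The cuts and windows ensure that polynomially many suffice for the convex hull of all these sets.

Let $\mathcal P$ be the set of tilings that consist of the following parts, in order, each of which may be empty:

1. an initial part of $\sigma$, or of some $\tau(x)$ with at most four nonzero $x_k$;
2. at most $3M$ arbitrary tiles;
3. a run of short tiles, a run of long tiles, and at most one further tile.

Since $M$ is constant, $\mathcal P$ can be listed in polynomial time.

Lemma 5.3 *The convex hull of $\bigcup_{g\in\mathcal G}B(g)$ equals the convex hull of the variables $\Delta_og$, where $g\in\mathcal G$ and the tiling of $o$ lies in $\mathcal P$.*

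Proof. It suffices to show that, for every $Z$, one of these variables attains $\max_{g\in\mathcal G}R_g(Z)$. Let $o$ sort $Z$, let $\pi$ be its tiling, and let $g$ be a maximizer. Let $[u,v]$ be the first bad tile of $\pi$, or put $u=v=N$ if there is none. By Lemma 4.1, $\pi$ agrees on $[0,u-2M]$ with $\sigma$ or with some $\tau(x)$.

*Step 1.* We may assume that either $g=\psi^{u',v'}$ with $u'<v$, or $\pi$ has no bad tile and $g\in\mathcal C$. Indeed, in every other case $[u,v]$ is bad and $g$ agrees with some $\psi\in\mathcal B$ on $[0,v]$. Concavity then gives $g\le\psi^{u,v}$ on $\pi$, so by (2) we can replace $g$ with $\psi^{u,v}$. In particular, $g$ is now affine on $[v,N-1]$.

*Step 2.* If $\pi$ initially follows $\tau(x)$, we may also assume that $g$ is affine on all but four of $D_1,\dots,D_r$. Members of $\mathcal C\cup\mathcal H$ are non-affine on at most three of these gates, since a window meets at most two of them. Cutting adds at most one more. It remains to treat $g=(g^*)^{u',v'}$ with $u'<v\le u+b$.

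Choose a window $J$ containing $[u'-2M-b,\,v']\cap[0,N]$. One exists because consecutive permitted endpoints are less than $4b$ apart and $2M+10b\le4M$. Every node of $\pi$ up to $u'$ lies in $J$ or in $\tau(x)$. The average $\frac1r\sum_kf_{J,k}$ equals $g^*$ on both sets, and in particular at $u'$ and $v'$. Since cutting is linear,
$$g=\frac1r\sum_{k=1}^r(f_{J,k})^{u',v'}\quad\text{on }\pi.$$
By (2), one of the cuts on the right is also a maximizer, and we use it in place of $g$.

*Step 3.* Reordering consecutive atoms within an interval on which $g$ is affine does not change $\Delta_og$. Let $z$ be the last point of $\sigma$, or respectively of $\Theta$, not exceeding $\max\{0,u-2M\}$. In the second case, reorder each gate $D_k\subset[0,z]$ on which $g$ is affine so that $x_k=0$. In both cases, sort by length the tiles after $v$, other than the last one. At most $3M$ tiles lie between $z$ and $v$, so the new tiling is in $\mathcal P$. The variable $\Delta_og$ is unchanged, and it attains $R_g(Z)$ by (2). □

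Theorem 5.1 *For every fixed type $(a,b)$ with $a\ge3$, the recognition problem is coNP-complete. It remains coNP-hard for instances that are law invariant and become representable when one density is removed from the list.*

Proof. Membership in coNP was shown in Section 3. Given a formula, list $X^*$ and one variable $\Delta_og$ for each $g\in\mathcal G$ and each tiling in $\mathcal P$. All entries are rational and computable in polynomial time. Let $1/\eta$ be the least positive integer bounding their absolute values, and replace each listed $X$ with the density $1+\eta X$.

By Lemma 5.3, formula (4) then defines $\rho_{\mathcal G}$. This measure is law invariant by Proposition 4.1. By Lemma 5.2, it is representable exactly when the formula is unsatisfiable, which is a coNP-hard property (Garey and Johnson, 1979). Removing $1+\eta X^*$ leaves the envelope $1+\eta\operatorname{conv}\bigcup_gB(g)$, which defines a representable measure by Lemma 2.1. □

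Corollary 5.1 *On arbitrary finite spaces with rational probabilities, the recognition problem is coNP-complete, and it is coNP-hard even for law invariant instances.*

**6. Conclusion and future research** With equal probabilities, law invariance guarantees a Kusuoka representation. With two probabilities in a fixed rational ratio, tests involving boundedly many heavy atoms suffice on all spaces exactly when the larger probability is an integer or half-integer multiple of the smaller. For risk measures given in the form (4), these are also the only ratios with a polynomial recognition algorithm, unless P = NP.

Two questions remain. First, any set of permitted weights is hard if it contains a pair whose reduced ratio has $a\ge3$, but we have not classified the other sets of three or more weights, such as $\{1,2,3\}$. Second, our lower bounds concern exact representability. They do not rule out an efficient method for distinguishing representable risk measures from those that are far from every representable one.
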